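# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE OF THE SQP METHOD FOR A REGULARIZED FRACTURE CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Hehl and Neitzel [*ESAIM: COCV* **30** (2024) 68] on the sequential quadratic programming (SQP) method for a box-constrained tracking problem, governed by one time step of a regularized phase-field fracture model in two dimensions. The hypotheses are theirs: elliptic regularity of the domain, a sufficiently large viscosity, and a second-order sufficient condition with $\sigma$-strongly active constraints. If the initial state and adjoint state are close to the solution, and the subproblems are localized to a small $L^2$- or $L^\infty$-ball around the optimal control, then the iterates are uniquely determined and converge quadratically, the controls in $L^\infty$. One pointwise inequality treats both localizations. It replaces the auxiliary and perturbed subproblems, the strong regularity of generalized equations, and the separate analysis of the $L^2$-case.

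**Mathematics Subject Classification.** 90C55, 49M41, 49M15.

*Keywords and phrases:* Optimal control, phase-field fracture, SQP method, quadratic convergence, strongly active constraints.

## 1. Introduction

This paper is concerned with the local convergence of the SQP method for the problem

$$
\begin{cases}
\min\limits_{q\in Q_{\rm ad},\ \mathbf u\in W}\ J(\mathbf u,q):=\dfrac12\|u-u_d\|^2_{L^2(\Omega;\mathbb R^2)}+\dfrac\alpha2\|q\|^2_{L^2(\Gamma)},\\[2mm]
\text{subject to}\quad A(\mathbf u)+R(\varphi;\gamma)=Bq.\qquad(\mathrm{EL})
\end{cases}\tag{NLP}
$$

The control $q$ is a boundary force with pointwise bounds, and the state $\mathbf u=(u,\varphi)$ consists of a displacement and a phase field. The quasilinear system (EL) describes one time step of a fracture model with a viscous term and a penalty for crack healing. Definitions are given in Section 2.

Hehl and Neitzel [1, Theorems 6.11 and 7.5] proved that the SQP method for (NLP) converges locally quadratically if its subproblems are restricted to a small $L^\infty$- or $L^2$-ball around the optimal control $\bar q$. They assume a large viscosity and a second-order condition with $\sigma$-strongly active constraints. We prove both theorems under the same hypotheses by a direct argument.

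We first review the earlier work. The control problem goes back to Neitzel, Wick and Wollner [2, 3]. Second-order conditions were derived in [4]; see also the thesis [5]. The usual analysis of SQP methods in function spaces rests on Robinson's strong regularity [6], see Alt [7]. Tröltzsch [8] extended it to strongly active constraints, and Hoppe and Neitzel [9] obtained $L^2$-localization.

The proof in [1] follows this line in four stages.

1. The control is frozen on the strongly active set, which yields convex auxiliary subproblems.
2. Perturbed versions of these are shown to be Lipschitz stable, so that Dontchev's implicit function theorem [10] applies.
3. The auxiliary subproblems are identified with the $L^\infty$-localized ones.
4. A quadratic growth theorem from [11] and a second strong regularity argument give the $L^2$-result.

For other problem classes, Casas and Mateos [12, 13] have since given proofs that do not invoke abstract Newton theorems. Their argument in [12], for an iteration in the control alone, is the closest to ours that we know. It still passes through the frozen subproblem, the Lipschitz stability of its perturbations, and a transfer back to the original subproblem.

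We work with the localized subproblem itself. Let $q$ be one of its stationary points, with adjoint state $\mathbf z$. Let $\bar{\mathbf z}$ be the optimal adjoint state and $\mu=\alpha\bar q+B^*\bar{\mathbf z}$. If we reset $q$ to $\bar q$ on an arbitrary measurable part of $\Gamma$, the control remains admissible, whichever of the two norms defines the ball. Testing with these controls gives

$$
|\mu|+\alpha|q-\bar q|\le|B^*(\mathbf z-\bar{\mathbf z})|\qquad\text{wherever }q\ne\bar q.\tag{1.1}
$$

Near the solution, $L^2$-smallness of $q-\bar q$ already makes the right-hand side uniformly small. Hence $q=\bar q$ on the strongly active set, and the second-order condition gives uniqueness and a quadratic error bound in $L^2$. Then (1.1) turns this into a bound in $L^\infty$. The Tikhonov term lies on the favorable side of (1.1). In [1, Lemma 6.4] it is estimated as a perturbation, which is why that lemma needs $L^\infty$-closeness.

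Several ingredients are known. The pointwise evaluation of variational inequalities is standard [14], and so is the passage from $L^2$ to $L^\infty$ through the regularity of the adjoint state [15]. In [12, Lemma 3.8], the projection formula is used to show that nearby stationary points of the unlocalized subproblem agree with the optimal control on the strongly active set. Comparing a Newton iterate only with the solution, rather than comparing two perturbed problems, is the idea behind Bonnans' semistability [16] and strong metric subregularity [17]. Our contribution is to apply (1.1) to the localized subproblem, where it makes all four stages unnecessary. No result of [1] is used. Besides textbook analysis, we need only the $W^{1,p}$-estimate for elasticity stated in Section 2.

The paper is organized as follows. Section 2 fixes the setting, and Section 3 collects the required facts on (EL) and (NLP). Section 4 describes the SQP method and computes the gradient of its subproblem. Section 5 contains the pointwise argument and Section 6 the convergence theorem. The appendix proves a known lemma on the state equation.

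## 2. Problem setting and assumptions

The setting is that of [1]. Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$, regular in the sense of Gröger [18], where $\Gamma_D$ has positive length. Let $\alpha>0$ and $u_d\in L^2(\Omega;\mathbb R^2)$. For $q_a<q_b$ in $L^\infty(\Gamma)$ we put

$$
Q:=L^2(\Gamma),\qquad Q_{\rm ad}:=\{q\in Q\mid q_a\le q\le q_b\ \text{a.e. on }\Gamma\}.
$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the index $Q$ for those of $Q$. The norm of $L^\infty(\Gamma)$ is $\|\cdot\|_\infty$, and $c_\Gamma:=\max(1,|\Gamma|^{1/2})$.

For an exponent $p\in(2,4]$, let

$$
\begin{aligned}
W_u&:=W^{1,p}_D(\Omega;\mathbb R^2),&W_\varphi&:=\{\varphi\in W^{2,p/2}(\Omega)\mid\partial_n\varphi=0\},\\
W&:=W_u\times W_\varphi,&W^\times&:=W^{-1,p}_D(\Omega;\mathbb R^2)\times L^{p/2}(\Omega).
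\end{aligned}
$$

The index $D$ indicates zero boundary values on $\Gamma_D$, and $W_D^{-1,p}:=(W_D^{1,p'})^*$. The condition $\partial_n\varphi=0$ means that $(\nabla\varphi,\nabla\psi)=-(\Delta\varphi,\psi)$ for all $\psi\in H^1(\Omega)$. Both $W_u$ and $W_\varphi$ embed compactly into the continuous functions on $\overline\Omega$. With $V:=H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega)$ we have $W\hookrightarrow V$ and $W^\times\hookrightarrow V^*$, which defines the pairing $\langle\cdot,\cdot\rangle$ of $W^\times$ and $W$. We also use

$$
X:=W\times W,\qquad Y:=W\times Q\times W,\qquad Y_\infty:=W\times L^\infty(\Gamma)\times W,
$$

each with the maximum of the norms of its factors.

Fix $\varepsilon,\gamma>0$, $\kappa\in(0,1)$, a viscosity $\eta\ge0$, and a previous phase field $\varphi^-$ with $0\le\varphi^-\le1$. Let $g(t):=(1-\kappa)t^2+\kappa$, and let $e(u)$ be the symmetric gradient. The elasticity tensor $\mathbb C$ is bounded and symmetric, and $\mathbb C\xi:\xi\ge c_{\mathbb C}|\xi|^2$ for symmetric $\xi$, where $c_{\mathbb C}>0$. We abbreviate the left-hand side of (EL) by $E(\mathbf u)$. It is given by

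$$
\begin{aligned}
E(\mathbf u)&=\big(-\operatorname{div}(g(\varphi)\mathbb Ce(u)),\ -\varepsilon\Delta\varphi+m(\mathbf u)\big),\\
m(\mathbf u)&:=\tfrac1\varepsilon(\varphi-1)+\eta(\varphi-\varphi^-)+(1-\kappa)\varphi\,\mathbb Ce(u):e(u)+\gamma[(\varphi-\varphi^-)^+]^3,
\end{aligned}\tag{2.1}
$$

where $\langle-\operatorname{div}\tau,v\rangle:=(\tau,e(v))$. The last term of $m$ is $R(\varphi;\gamma)$.

The control operator is $\langle Bq,\mathbf v\rangle:=(q,v^u)_Q$ for $\mathbf v=(v^u,v^\varphi)$. A scalar force is understood to act along a fixed unit vector field. A vector-valued force with componentwise bounds may be regarded as a scalar function on two copies of $\Gamma$. In either case $B\colon Q\to W^\times$ is bounded, since $p\le4$, and the trace map

$$
B^*\colon W\to L^\infty(\Gamma)\quad\text{is compact.}\tag{2.2}
$$

Herzog, Meyer and Wachsmuth [19, Theorem 1.1 and Proposition 1.2] proved that the following holds for all $p>2$ sufficiently close to $2$:

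> **(R)** For every measurable $a$ with $\kappa\le a\le1$, the map $v\mapsto-\operatorname{div}(a\,\mathbb Ce(v))$ is an isomorphism from $W_u$ onto $W^{-1,p}_D(\Omega;\mathbb R^2)$. The norm of its inverse is bounded independently of $a$.

We adopt the two standing assumptions of [1].

**Assumption 2.1** (Regularity). The exponent $p$ is so close to $2$ that (R) holds. The domain is $W^{2,p/2}$-regular for the Neumann problem, that is, $-\varepsilon\Delta+\frac1\varepsilon\colon W_\varphi\to L^{p/2}(\Omega)$ is an isomorphism.

**Assumption 2.2** (Large viscosity). We have $\eta\ge\eta_0$, where $\eta_0$ is the constant of Lemma 3.2.

## 3. Preliminary results for (EL) and (NLP)

### 3.1. The Euler–Lagrange equation (EL)

**Lemma 3.1.** *The map $E\colon W\to W^\times$ is of class $C^2$, and $E''$ is locally Lipschitz continuous. The forms $\langle E'(\mathbf u)\mathbf v_1,\mathbf v_2\rangle$ and $\langle E''(\mathbf u)[\mathbf v_1,\mathbf v_2],\mathbf v_3\rangle$ are symmetric in $\mathbf v_1,\mathbf v_2,\mathbf v_3\in W$.*

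*Proof.* We have $\varphi\in L^\infty$ and $e(u)\in L^p$. By Hölder's inequality, (2.1) without the penalty term is therefore a continuous cubic polynomial from $W$ to $W^\times$. The function $t\mapsto(t^+)^3$ has a Lipschitz continuous second derivative. By Taylor's formula, applied pointwise, so does its superposition operator on $L^\infty(\Omega)$. Finally, $\langle E(\mathbf u),\cdot\rangle$ is the derivative of the energy

$$
\tfrac12(g(\varphi)\mathbb Ce(u),e(u))+\tfrac\varepsilon2\|\nabla\varphi\|^2+\tfrac1{2\varepsilon}\|1-\varphi\|^2+\tfrac\eta2\|\varphi-\varphi^-\|^2+\tfrac\gamma4\|(\varphi-\varphi^-)^+\|_{L^4}^4 .
$$

The two forms are its second and third derivatives, and hence symmetric. □

By this symmetry, adjoint equations can be written without adjoint operators. The next lemma is known, *cf.* [4, Lemmas 3.1 and 3.2]. We prove it in Appendix A.

**Lemma 3.2.** *Let Assumption 2.1 hold. There is $\eta_0\ge0$, depending only on the data other than $\eta$, with the following property. If $\eta\ge\eta_0$ and $q\in Q_{\rm ad}$, then $E(\mathbf u)=Bq$ has at most one solution in $W$, and at this solution $E'(\mathbf u)\colon W\to W^\times$ is an isomorphism.*

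### 3.2. The optimization problem (NLP)

For a triple $y=(\mathbf u,q,\mathbf z)\in Y$, the Lagrangian is $\mathcal L(y):=J(\mathbf u,q)-\langle E(\mathbf u)-Bq,\mathbf z\rangle$. Its second derivative with respect to $(\mathbf u,q)$ is

$$
\mathcal L''(y)[(\mathbf v,h),(\mathbf v,h)]=\|v^u\|^2+\alpha\|h\|_Q^2-\langle E''(\mathbf u)[\mathbf v,\mathbf v],\mathbf z\rangle .
$$

We combine state and adjoint state into $x=(\mathbf u,\mathbf z)\in X$ and set

$$
F(x):=\big(E(\mathbf u),\ E'(\mathbf u)\mathbf z-(u-u_d,0)\big),\qquad\mathcal Bq:=(Bq,0),\qquad Px:=B^*\mathbf z .
$$

The state and adjoint equations then read $F(x)=\mathcal Bq$ in $W^\times\times W^\times$. The first-order conditions for a triple $\bar y=(\bar{\mathbf u},\bar q,\bar{\mathbf z})$ with $\bar q\in Q_{\rm ad}$ are

$$
F(\bar x)=\mathcal B\bar q,\qquad(\mu,q-\bar q)_Q\ge0\quad\forall q\in Q_{\rm ad},\qquad\text{where }\mu:=\alpha\bar q+P\bar x.\tag{3.1}
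$$

For $\sigma>0$ let

$$
\mathcal I(\sigma):=\{\xi\in\Gamma\mid|\mu(\xi)|\ge\sigma\},\qquad\mathcal C_\sigma:=\{h\in Q\mid h=0\text{ a.e. on }\mathcal I(\sigma)\}.
$$

The following hypothesis is Assumption 3.6 of [1]. From now on it is in force, together with Assumptions 2.1 and 2.2.

**Assumption 3.3.** The triple $\bar y\in Y_\infty$ satisfies (3.1), and there are $\sigma,\delta>0$ such that

$$
\mathcal L''(\bar y)[(\mathbf v,h),(\mathbf v,h)]\ge\delta\|h\|_Q^2\qquad\text{for all }h\in\mathcal C_\sigma\text{ and }\mathbf v=E'(\bar{\mathbf u})^{-1}Bh.\tag{3.2}
$$

We record two consequences. First, let $q\in Q_{\rm ad}$, and let $\chi_S$ be the indicator function of a measurable set $S\subset\Gamma$. Testing (3.1) with $\bar q+\chi_S(q-\bar q)$ for all $S$ shows that

$$
\mu\,(q-\bar q)=|\mu|\,|q-\bar q|\qquad\text{a.e. on }\Gamma.\tag{3.3}
$$

Second, by Lemma 3.1, $F$ has the locally Lipschitz continuous derivative

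$$
F'(x)(\mathbf v,\mathbf w)=\big(E'(\mathbf u)\mathbf v,\ E'(\mathbf u)\mathbf w+E''(\mathbf u)[\mathbf v,\mathbf z]-(v^u,0)\big).\tag{3.4}
$$

This operator is block triangular, with $E'(\mathbf u)$ twice on the diagonal. By Lemma 3.2 and the openness of the set of isomorphisms, $E'(\mathbf u)$ and $F'(x)$ are invertible for $x$ near $\bar x$. Moreover, $F'(x)^{-1}$ is continuous in $x$.

## 4. The SQP method

Given $y^k=(\mathbf u^k,q^k,\mathbf z^k)\in Y$, write $\mathbf d=(\mathbf u-\mathbf u^k,q-q^k)$. The SQP subproblem is

$$
\begin{cases}
\min\limits_{(\mathbf u,q)\in W\times Q_{\rm ad}}\ J'(\mathbf u^k,q^k)\mathbf d+\frac12\mathcal L''(y^k)[\mathbf d,\mathbf d],\\[1mm]
\text{subject to}\quad E(\mathbf u^k)+E'(\mathbf u^k)(\mathbf u-\mathbf u^k)=Bq,
\end{cases}\tag{QP$_k$}
$$

and its adjoint equation is

$$
E'(\mathbf u^k)\mathbf z=(u-u_d,0)-E''(\mathbf u^k)[\mathbf u-\mathbf u^k,\mathbf z^k].\tag{4.1}
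$$

For $\omega>0$ and $s\in\{2,\infty\}$, the localized subproblem $(\mathrm{QP}_k^{\omega,s})$ is obtained by replacing $Q_{\rm ad}$ with

$$
Q_{\rm ad}^{\omega,s}:=\{q\in Q_{\rm ad}\mid\|q-\bar q\|_{L^s(\Gamma)}\le\omega\}.
$$

**Algorithm 4.1.** Choose $y^0\in Y$. For $k=0,1,\dots$, let $(\mathbf u^{k+1},q^{k+1})$ be a solution of $(\mathrm{QP}_k^{\omega,s})$, and let $\mathbf z^{k+1}$ be the associated solution of (4.1).

Put $x^k:=(\mathbf u^k,\mathbf z^k)$ and $\rho_k:=\|x^k-\bar x\|_X$. By (3.4), the state equation of the subproblem and (4.1) together say

$$
F(x^k)+F'(x^k)(x-x^k)=\mathcal Bq.\tag{4.2}
$$

If $\rho_k$ is small, (4.2) has a unique solution $x=x_k(q)$ for every $q\in Q$. Eliminating the state turns the objective of $(\mathrm{QP}_k)$ into a quadratic functional $f_k$ on $Q$.

**Lemma 4.2.** *There are $\omega_1,M>0$ such that, whenever $\rho_k\le\omega_1$, we have for all $q=\bar q+h\in Q$*

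$$
\|x_k(q)-\bar x\|_X\le M(\|h\|_Q+\rho_k^2),\tag{4.3}
$$

$$
\nabla f_k(q)=\mu+\alpha h+K_kh+r_k.\tag{4.4}
$$

*Here the function $r_k$ and the compact linear operator $K_k\colon Q\to L^\infty(\Gamma)$ do not depend on $q$. They satisfy*

$$
\|r_k\|_\infty\le M\rho_k^2,\qquad\|K_kh\|_\infty\le M\|h\|_Q\quad\forall h\in Q,\tag{4.5}
$$

$$
(\alpha h+K_kh,h)_Q\ge\tfrac\delta2\|h\|_Q^2\quad\forall h\in\mathcal C_\sigma.\tag{4.6}
$$

*Proof.* Choose $\omega_1$ such that, on the closed ball of radius $\omega_1$ around $\bar x$, the derivative $F'$ is Lipschitz continuous and $F'(x)^{-1}$ exists and is bounded. Subtracting $F(\bar x)=\mathcal B\bar q$ from (4.2) gives

$$
x_k(q)-\bar x=F'(x^k)^{-1}(\mathcal Bh+t_k),\qquad t_k:=F(\bar x)-F(x^k)-F'(x^k)(\bar x-x^k).\tag{4.7}
$$

The Taylor remainder $t_k$ has norm at most a constant times $\rho_k^2$. This proves (4.3).

Let $(\mathbf u,\mathbf z)=x_k(q)$, $\tilde h\in Q$, and $\mathbf v=E'(\mathbf u^k)^{-1}B\tilde h$. By (4.1) and Lemma 3.1,

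$$
\begin{aligned}
f_k'(q)\tilde h&=\alpha(q,\tilde h)_Q+(u-u_d,v^u)-\langle E''(\mathbf u^k)[\mathbf u-\mathbf u^k,\mathbf v],\mathbf z^k\rangle\\
&=\alpha(q,\tilde h)_Q+\langle E'(\mathbf u^k)\mathbf z,\mathbf v\rangle=(\alpha q+B^*\mathbf z,\tilde h)_Q .
\end{aligned}
$$

Thus $\nabla f_k(q)=\alpha q+Px_k(q)$. Inserting (4.7), we obtain (4.4) with

$$
K_k:=PF'(x^k)^{-1}\mathcal B,\qquad r_k:=PF'(x^k)^{-1}t_k .
$$

Compactness and (4.5) follow from (2.2).

By (4.4), $\alpha I+K_k$ is the Hessian of $f_k$. For $y^k=\bar y$, its quadratic form is therefore the left-hand side of (3.2). Since $K_k$ depends only on $x^k$, and continuously in the operator norm, (4.6) holds after decreasing $\omega_1$. □

## 5. Analysis of the localized subproblem

We call $q$ a *stationary point* of $f_k$ on a convex set $U\subset Q$ if $q\in U$ and

$$
(\nabla f_k(q),\tilde q-q)_Q\ge0\qquad\forall\tilde q\in U.\tag{5.1}
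$$

Fix $\omega_2\in(0,\omega_1]$ with $M(c_\Gamma\omega_2+\omega_2^2)\le\sigma$.

**Lemma 5.1.** *Let $s\in\{2,\infty\}$, $0<\omega\le\omega_2$, and $\rho_k\le\omega$. Then $f_k$ has exactly one stationary point $q$ on $Q_{\rm ad}^{\omega,s}$. It is the unique minimizer of $f_k$ on this set, and*

$$
\|q-\bar q\|_\infty\le C_1\rho_k^2,\qquad C_1:=\frac M\alpha\Big(1+\frac{2c_\Gamma M}\delta\Big).
$$

*Proof.* The set $U:=Q_{\rm ad}^{\omega,s}$ is nonempty, convex, closed and bounded in $Q$. Since $K_k$ is compact, $f_k$ is weakly sequentially lower semicontinuous. Hence $f_k$ has a minimizer on $U$, and every minimizer is stationary.

Let $q=\bar q+h$ be any stationary point. For each measurable $S\subset\Gamma$, the control $q-\chi_Sh$ belongs to $U$. Inserting it into (5.1) gives $\int_S\nabla f_k(q)\,h\le0$, so $\nabla f_k(q)\,h\le0$ almost everywhere. By (4.4) and (3.3), this means

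$$
|\mu|\,|h|+\alpha h^2+(K_kh+r_k)h\le0\qquad\text{a.e. on }\Gamma.\tag{5.2}
$$

Divide by $|h|$, and use (4.5) and $\|h\|_Q\le c_\Gamma\omega$. We find

$$
|\mu|+\alpha|h|\le M(\|h\|_Q+\rho_k^2)\le\sigma\qquad\text{a.e. on }\{h\ne0\}.\tag{5.3}
$$

Thus $|\mu|<\sigma$ wherever $h\ne0$, that is, $h\in\mathcal C_\sigma$. We may therefore integrate (5.2) and apply (4.6):

$$
\tfrac\delta2\|h\|_Q^2\le-(r_k,h)_Q\le c_\Gamma M\rho_k^2\|h\|_Q .
$$

Hence $\|h\|_Q\le2c_\Gamma M\rho_k^2/\delta$, and the first inequality in (5.3) gives $\|h\|_\infty\le C_1\rho_k^2$.

If $q_1$ and $q_2$ are both stationary, then $d:=q_1-q_2\in\mathcal C_\sigma$ by the above. Adding their variational inequalities gives $(\alpha d+K_kd,d)_Q\le0$, so $d=0$ by (4.6). □

## 6. Local convergence of Algorithm 4.1 with $L^2$- or $L^\infty$-localization

The following theorem contains Theorem 6.11 of [1] for $s=\infty$ and Theorem 7.5 of [1] for $s=2$.

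**Theorem 6.1.** *Let Assumptions 2.1, 2.2 and 3.3 hold. There are $\omega_0,C>0$ with the following properties. Let $s\in\{2,\infty\}$ and $0<\omega\le\omega_0$, and let $y^0\in Y$ satisfy*

$$
\|\mathbf u^0-\bar{\mathbf u}\|_W\le\omega,\qquad\|\mathbf z^0-\bar{\mathbf z}\|_W\le\omega.\tag{6.1}
$$

*(i) Every subproblem in Algorithm 4.1 has a unique solution, and*

$$
\|y^{k+1}-\bar y\|_{Y_\infty}\le C\rho_k^2\le\tfrac12\rho_k\qquad\text{for all }k\ge0.\tag{6.2}
$$

*Since $\rho_k\le\|y^k-\bar y\|_{Y_\infty}$, the iterates converge quadratically to $\bar y$ in $Y_\infty$.*

*(ii) The iterates do not depend on $s$. The control $q^{k+1}$ is a strict $L^2$-local solution of the unlocalized problem $(\mathrm{QP}_k)$, and it is the only stationary point of that problem in $Q_{\rm ad}^{\omega,s}$.*

*(iii) Condition (6.1) holds if $q^0\in Q_{\rm ad}$ is sufficiently close to $\bar q$ in $Q$ and $\mathbf u^0,\mathbf z^0$ are its state and adjoint state.*

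*Proof.* Put $C:=\max\{C_1,\,M(c_\Gamma C_1+1)\}$ and $\omega_0:=\min\{\omega_2,\,1/(2c_\Gamma C)\}$.

(i) Suppose $\rho_k\le\omega$, which is true for $k=0$. By Lemma 5.1, $q^{k+1}$ is uniquely determined and $\|q^{k+1}-\bar q\|_\infty\le C_1\rho_k^2$. By (4.3), $x^{k+1}=x_k(q^{k+1})$ satisfies $\rho_{k+1}\le M(c_\Gamma C_1+1)\rho_k^2$. This proves (6.2) for this $k$. In particular $\rho_{k+1}\le\omega$, and the claim follows by induction.

(ii) By (6.2), the distance from $q^{k+1}$ to $\bar q$ is at most $c_\Gamma C\omega^2\le\omega/2$, both in $L^2$ and in $L^\infty$. So $Q_{\rm ad}^{\omega,s}$ contains an $L^s$-neighborhood of $q^{k+1}$ in $Q_{\rm ad}$. Therefore $q^{k+1}$ is a strict $L^s$-local solution of $(\mathrm{QP}_k)$, and it is stationary on $Q_{\rm ad}$. Conversely, a stationary point on $Q_{\rm ad}$ that lies in $Q_{\rm ad}^{\omega,s}$ is stationary on that set, and so equals $q^{k+1}$ by Lemma 5.1. As $q^{k+1}$ lies in both balls, the two choices of $s$ give the same iterate.

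(iii) By the inverse function theorem, $F$ is a $C^1$-diffeomorphism near $\bar x$. For $q^0$ close to $\bar q$ in $Q$, the equation $F(x^0)=\mathcal Bq^0$ therefore has a solution with $\|x^0-\bar x\|_X\le\omega$. By Lemma 3.2, its components are the unique state and adjoint state of $q^0$. □

**Remark 6.2.** We add three details for the comparison with [1].

(a) The size of $\eta$ enters only through the conclusion of Lemma 3.2. The theorem thus holds for every $\eta$ for which that conclusion is valid.

(b) The starting values need not satisfy the Neumann condition built into $W_\varphi$. The Laplacian enters $F$ linearly, so it acts only on the new iterate in (4.2) and drops out of $t_k$. The other terms of $F$ are equally smooth without the boundary condition.

(c) In [1] the algorithm stops when $y^k$ satisfies the first-order conditions. For small $\omega$, this happens only if $y^k=\bar y$. Indeed, $q^k$ and $\bar q$ are then the pointwise projections of $-Px^k/\alpha$ and $-P\bar x/\alpha$ onto $[q_a,q_b]$, so $q^k\in Q_{\rm ad}^{\omega_0,\infty}$. Also $x_k(q^k)=x^k$, so $q^k$ is stationary for $(\mathrm{QP}_k)$. Theorem 6.1 with radius $\omega_0$ gives $y^{k+1}=y^k$, and (6.2) forces $y^k=\bar y$.

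## Appendix A. Proof of Lemma 3.2

As in [2, 3], we combine a maximum principle with (R).

*A priori bound.* Let $\mathbf u\in W$ solve $E(\mathbf u)=Bq$ with $q\in Q_{\rm ad}$. Then $\varepsilon(\nabla\varphi,\nabla\psi)+(m(\mathbf u),\psi)=0$ for all $\psi\in H^1(\Omega)$. By (2.1), $m(\mathbf u)>0$ where $\varphi>1$, and $m(\mathbf u)<0$ where $\varphi<0$. Testing with $(\varphi-1)^+$ and with $\min(\varphi,0)$ yields $0\le\varphi\le1$. Hence $\kappa\le g(\varphi)\le1$, and (R) gives $\|u\|_{W_u}\le c_0$, with $c_0$ independent of $\eta$ and of $q\in Q_{\rm ad}$. All solutions thus lie in the convex set

$$
\mathcal M:=\{\mathbf u\in W\mid0\le\varphi\le1,\ \|u\|_{W_u}\le c_0\}.
$$

*Positivity and uniqueness.* For $\mathbf u\in\mathcal M$ and $\mathbf v=(v,\psi)\in W$, we have $E'(\mathbf u)=T_0+T_1$, where

$$
\begin{aligned}
T_0\mathbf v&:=\big(-\operatorname{div}(g(\varphi)\mathbb Ce(v)),\ -\varepsilon\Delta\psi+\tfrac1\varepsilon\psi+g'(\varphi)\mathbb Ce(u):e(v)\big),\\
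T_1\mathbf v&:=\big(-\operatorname{div}(g'(\varphi)\psi\,\mathbb Ce(u)),\ (\eta+b)\psi\big),\\
b&:=(1-\kappa)\mathbb Ce(u):e(u)+3\gamma[(\varphi-\varphi^-)^+]^2\ge0 .
\end{aligned}
$$

Define $\ell<\infty$ by $1/p+1/\ell=1/2$. By the inequalities of Hölder and Young,

$$
2\,|(g'(\varphi)\psi\,\mathbb Ce(u),e(v))|\le\tfrac12\kappa c_{\mathbb C}\|e(v)\|^2+c_1\|\psi\|_{L^\ell}^2,
$$

with $c_1$ independent of $\eta$ and of $\mathbf u\in\mathcal M$. The embedding $H^1(\Omega)\hookrightarrow L^\ell(\Omega)$ is compact. Ehrling's lemma therefore provides $\eta_0$ such that

$$
c_1\|\psi\|_{L^\ell}^2\le\varepsilon\|\nabla\psi\|^2+\eta_0\|\psi\|^2\qquad\forall\psi\in H^1(\Omega).
$$

For $\eta\ge\eta_0$ it follows that

$$
\langle E'(\mathbf u)\mathbf v,\mathbf v\rangle\ge\tfrac12\kappa c_{\mathbb C}\|e(v)\|^2+\tfrac1\varepsilon\|\psi\|^2,\tag{A.1}
$$

and the right-hand side is positive for $\mathbf v\ne0$ by Korn's inequality. Integrating (A.1) along segments in $\mathcal M$ shows that $E$ is strictly monotone on $\mathcal M$. This proves uniqueness.

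*Invertibility.* The operator $T_0\colon W\to W^\times$ is block triangular, and its diagonal blocks are isomorphisms by Assumption 2.1. The operator $T_1$ is compact, because $\|T_1\mathbf v\|_{W^\times}\le c\|\psi\|_{L^\infty(\Omega)}$ and $W_\varphi$ embeds compactly into $L^\infty(\Omega)$. Since $E'(\mathbf u)$ is injective by (A.1), the Fredholm alternative shows that it is an isomorphism. □
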